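# Sharp Rates for Least-Squares Learning of the Navier–Stokes Operator with Gaussian Forcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal weighted least squares reduces the sample complexity of operator learning to the dimension of an approximation space. We determine how large that dimension must be for a standard benchmark, the map from a Gaussian random forcing to the final vorticity in the two-dimensional Navier–Stokes equations. For every fixed viscosity, final time and trace-class Matérn covariance, the best $N$-term polynomial error is
$$\exp\big(-(\log\log N)^{2+o(1)}\big).$$
The lower bound holds for a single Fourier coefficient of the output, and for downward closed polynomial spaces in arbitrary linear coordinates. If the forcing has an unknown smooth background, it holds for every space of $N$ features. Weighted least squares attains the rate. Its sample complexity for accuracy $\epsilon$, and that of the best linear learner, is therefore $\exp\exp\big((\log(1/\epsilon))^{1/2+o(1)}\big)$. The lower bound comes from the curvature of the set of forcings that balance an unstable shear flow.

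## 1 Introduction

Many surrogates for PDE solution operators are linear combinations of scalar features of the input. Polynomial and kernel models of this kind are cheap to fit and often competitive with neural operators [5, 21]. Turnage et al. [20], building on Cohen and Migliorati [9], show that $O(N\log N)$ well-chosen PDE solves suffice to fit $N$ features, whatever the output dimension. They prove density of polynomial operators but give no rate. Their experiments, which include a Navier–Stokes dataset from [12], indicate that the approximation space limits the accuracy, and they propose enriching it adaptively. This leaves open how many features, and hence how many solves, a given accuracy requires.

Existing theory suggests two answers. Under suitable holomorphy assumptions, sparse polynomials converge at algebraic rates for bounded inputs [8] and for Gaussian inputs [3, 11]. For classes of operators with finite smoothness, the worst-case rates are logarithmic [1, 13, 15]; see [6] for a survey. Neither theory decides the Navier–Stokes problem. The operator is real-analytic, but its radius of analyticity depends on the unbounded forcing. Difficulties with Hermite expansions of fluid models were observed long ago [19]. Algebraic bounds are known for neural operators on bounded input sets [7, 14].

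We show that the true rate is neither algebraic nor logarithmic. Our contributions are as follows.

- We prove the lower bound $\exp(-C(\log\log N)^2)$ for the Navier–Stokes operator itself. It covers every Hermite index set, and every downward closed polynomial space in any linear coordinates. Adaptive enrichment, smoother Matérn inputs and weaker output norms all leave the exponent $2$ unchanged.
- We prove the same bound for *every* space of $N$ features when the forcing has an unknown smooth background.
- We show that weighted least squares with total-degree polynomials attains this rate up to a triple logarithm. In this sense it is optimal among all linear learners.

Several ingredients are classical. The instability of sinusoidal shear flow goes back to Meshalkin and Sinai [18]. The quadratic form that we use is of the type exploited by Marchioro [17], and the resulting splitting is in the spirit of Lin and Zeng [16]. The idea that two forced modes act as a forcing on a third is central to the control theory of Agrachev and Sarychev [2]. Dimension bounds from nearly orthogonal functions go back to Barron [4]; see also [22]. The upper bound uses Yudovich's argument [23]. The new step is to compute the curvature of a threshold manifold at exponentially high wavenumbers, and to turn it into doubly exponentially many nearly orthogonal test functions.

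Section 2 states the problem and Section 3 the results. Section 4 proves the lower bounds. The PDE estimates and the upper bounds are proved in the appendix.

## 2 The Navier–Stokes Learning Problem

Equip $\mathbb T^2=[0,2\pi)^2$ with normalized Lebesgue measure and let $e_k(x)=e^{ik\cdot x}$. Let $H^r$ be the space of real mean-zero functions with norm $\|w\|_r^2=\sum_k|k|^{2r}|\hat w(k)|^2$. We take $\mathcal X=\mathcal Y=H^0$ and write $\|\cdot\|=\|\cdot\|_0$. Define
$$u_w=(\partial_2,-\partial_1)(-\Delta)^{-1}w,\qquad B(v,w)=-u_v\cdot\nabla w-u_w\cdot\nabla v.$$
Fix $\nu,T>0$. For $f\in\mathcal X$, the vorticity equation
$$\partial_t\omega=\nu\Delta\omega+\tfrac12B(\omega,\omega)+f,\qquad\omega(0)=0,\tag{2.1}$$
has a unique solution in $C([0,T];H^0)\cap L^2(0,T;H^1)$ [10]. The target operator is $K(f)=\omega(T)$.

The approximation measure $\rho$ is centered Gaussian. Its covariance has eigenfunctions $e_k$ and eigenvalues $\sigma_k^2$, where $\sigma_k$ depends only on $|k|$ and
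$$\sigma_k\asymp|k|^{-s},\qquad s>1.$$
This includes every trace-class covariance proportional to $(-\Delta+\tau^2)^{-s}$. Fix any real orthonormal eigenbasis $\{\xi_i\}$ of $-\Delta$, ordered by eigenvalue. For a finite set $\Lambda$ of multi-indices, $P_\Lambda$ denotes the span of the corresponding tensor Hermite polynomials in the normalized coordinates of $f$ in this basis.

A single operator lies in a one-dimensional space, so a bound for arbitrary spaces requires a family of targets. We allow an unknown background forcing. For a fixed $m\ge2$, let
$$K_g(f)=K(f+g),\qquad g\in\mathcal B_m=\{g:\|g\|_m\le1\}.$$

A *linear learner with $N$ samples* chooses inputs $f^1,\dots,f^N$ and functions $\varphi_1,\dots,\varphi_N\in L^2_\rho(\mathcal X;\mathbb R)$, possibly at random but independently of $g$. It returns $\tilde K_g=\sum_i\varphi_i(\cdot)K_g(f^i)$. Weighted least squares and kernel ridge regression are examples. With all distances taken in $L^2_\rho$, we study
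$$\mathsf E^{\rm pol}_N=\inf_{|\Lambda|\le N}\operatorname{dist}(K,P_\Lambda\otimes\mathcal Y),\qquad
\mathsf E^{\rm wid}_N=\inf_{\dim P\le N}\ \sup_{g\in\mathcal B_m}\operatorname{dist}(K_g,P\otimes\mathcal Y),$$
$$\mathsf E^{\rm lin}_N=\inf_{\text{linear learners}}\ \sup_{g\in\mathcal B_m}\big(\mathbb E\|K_g-\tilde K_g\|^2_{L^2_\rho}\big)^{1/2}.$$
Here $P$ ranges over all subspaces of $L^2_\rho(\mathcal X;\mathbb R)$. The constants $c,C>0$, and the meaning of "large", depend only on $\nu,T,\rho,m$.

## 3 Approximation and Sampling Theory

### 3.1 Lower Bounds

Our lower bounds concern one Fourier coefficient of the output,
$$F(f)=\langle K(f),\sqrt2\cos x_1\rangle,\qquad F_g(f)=F(f+g).$$
They therefore hold in every output norm $H^r$. They apply to spaces $P\otimes\mathcal Y$, and also to any $N$-dimensional space of operators, whose $\cos x_1$ components span a scalar space of dimension at most $N$.

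**Theorem 3.1 (Lower Bound for Arbitrary Features).** *For every large $N$ there is a finite set of trigonometric polynomials in $\mathcal B_m$ with the following property. If $g$ is uniformly distributed on this set, then every subspace $P\subset L^2_\rho(\mathcal X;\mathbb R)$ with $\dim P\le N$ satisfies*
$$\mathbb E_g\operatorname{dist}(F_g,P)\ge\exp\big(-C(\log\log N)^2\big).$$

For the usual spaces, no background is needed. Call $P$ *shift-invariant* if $\varphi(\cdot+g)\in P$ for every $\varphi\in P$ and every trigonometric polynomial $g\in\mathcal X$. A *flip* is the reflection of $\mathcal X$ that negates one eigenspace of $\Delta$. Call $P$ *flip-invariant* if it is preserved by composition with every flip.

**Theorem 3.2 (Lower Bound for the Operator Itself).** *If $N$ is large, $\dim P\le N$, and $P$ is shift-invariant or flip-invariant, then*
$$\operatorname{dist}(F,P)\ge\exp\big(-C(\log\log N)^2\big).$$
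*The bound also holds in expectation for a random $P$ whose law is invariant under flips.*

Both theorems are proved in Section 4.3. Every $P_\Lambda$ is flip-invariant, because Hermite polynomials are even or odd. For arbitrary $\zeta_i\in\mathcal X$ and any downward closed $\Lambda$, the span of the monomials $\prod_i\langle\zeta_i,f\rangle^{\alpha_i}$, $\boldsymbol\alpha\in\Lambda$, is shift-invariant. This includes the hyperbolic crosses in empirical PCA coordinates used in [20]. Since the bound holds for each such space, it also holds when the space is selected from the data.

### 3.2 Accuracy

Let $P_D$ be the space of polynomials of total degree at most $D$ in the first $\lfloor e^D\rfloor$ coordinates. Then $\dim P_D\le e^{2D^2}$.

**Theorem 3.3 (Accuracy of Total-Degree Spaces).** *For large $D$,*
$$\sup_{g\in\mathcal B_m}\operatorname{dist}(K_g,P_D\otimes\mathcal Y)\le\exp\Big(-c\,\frac{(\log D)^2}{(\log\log D)^2}\Big).$$

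The proof is in Appendix A.6.

### 3.3 Sample Complexity

**Theorem 3.4 (Sharp Rates).** *For large $N$, each of $\mathsf E_N^{\rm pol}$, $\mathsf E_N^{\rm wid}$ and $\mathsf E_N^{\rm lin}$ lies between*
$$\exp\big(-C(\log\log N)^2\big)\qquad\text{and}\qquad\exp\Big(-c\,\frac{(\log\log N)^2}{(\log\log\log N)^2}\Big).$$
*Optimal weighted least squares with $N$ samples attains the upper bound.*

*Proof.* The lower bounds follow from Theorems 3.1 and 3.2. For a linear learner, take $P=\operatorname{span}\{\varphi_i\}$ and average over its randomness.

For the upper bounds, take $D=\lfloor\frac12\sqrt{\log N}\rfloor$, so that $\dim P_D\le\sqrt N$. Theorem 3.3 bounds the first two quantities. Now draw $N$ inputs from the optimal sampling measure of $P_D$. Use weighted least squares, returning zero when the Gram matrix is farther than $1/2$ from the identity. By [9, Theorem 2.1], there is an absolute constant $c_0$ such that, if $\dim P_D\le c_0N/\log N$, every scalar target $v$ satisfies
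$$\mathbb E\|v-\tilde v\|_{L^2_\rho}^2\le2\operatorname{dist}(v,P_D)^2+2\|v\|_{L^2_\rho}^2/N.$$
This estimator is a linear learner. Sum the inequality over an orthonormal basis of $\mathcal Y$, and use $\|K(f)\|\le C\|f\|$. ∎

The obstruction is specific to linear models, as the next result shows. Its standard proof is in Appendix A.7.

**Proposition 3.5 (Nonlinear Least Squares).** *From $N$ independent inputs with law $\rho$, a nonlinear estimator recovers every $K_g$, $g\in\mathcal B_m$, with root mean square error at most $CN^{-1/5}$.*

## 4 Construction of the Hard Forcings

We study forcings near $A\Omega$, where $\Omega(x)=4\sin(x_1+x_2)$ and $A$ is large. Such forcings have probability at least $e^{-CA^2}$, and their flows amplify perturbations by a factor $e^{cA}$. We will show that this makes $e^{cA}$ input coordinates matter simultaneously. All constants are independent of $A$.

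### 4.1 An Unstable Shear Flow

With $k\times l=k_1l_2-k_2l_1$, a direct computation gives
$$B(e_k,e_l)=(k\times l)\big(|l|^{-2}-|k|^{-2}\big)e_{k+l}.\tag{4.1}$$
The forcing $A\Omega$ produces the solution $a(t)\Omega$, where $a(t)=A(1-e^{-2\nu t})/(2\nu)$. Put $L=B(\Omega,\cdot)$ and $\gamma_l=1-2|l|^{-2}$. Then
$$Le_l=i(l_2-l_1)\gamma_l\,\big(e_{l+(1,1)}+e_{l-(1,1)}\big).\tag{4.2}$$
Thus $L$ preserves each lattice line $l_1-l_2=\text{const}$. It is skew with respect to the quadratic form
$$Q(w)=\sum_l\gamma_l|\hat w(l)|^2.$$

Let $\mathcal H\subset H^0$ consist of the modes with $|l_1-l_2|=1$. It contains the four-dimensional space $\mathcal L$ of modes with $|l|=1$, which are the only modes with $\gamma_l<0$. Let $\Pi_{\mathcal L}$ be the orthogonal projection onto $\mathcal L$.

**Lemma 4.1 (Invariant Splitting).** *There are an $L$-invariant decomposition $\mathcal H=E^+\oplus E^-\oplus E^0$, with bounded projections $\Pi^+,\Pi^-,\Pi^0$, and a number $\lambda$ with $\mu:=\operatorname{Re}\lambda>0$, such that:*

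1. *$E^\pm$ has dimension four. Its complexification has an orthogonal basis of smooth eigenfunctions with eigenvalues $\pm\lambda,\pm\bar\lambda$. The maps $\Pi^\pm:H^{-j}\to H^j$ are bounded for every $j$.*
2. *$Q$ vanishes on $E^+$ and on $E^-$. The space $E^0$ is $Q$-orthogonal to both, and $Q\ge c\|\cdot\|^2$ on $E^0$.*
3. *The maps $\Pi^+:\mathcal L\to E^+$ and $\Pi_{\mathcal L}:E^+\to\mathcal L$ are bijective.*

Here $\Pi^\pm$ is extended by zero to the other lattice lines. Define
$$\mathcal W_j=C([0,T];H^j)\cap L^2(0,T;H^{j+1}),\qquad\theta(t)=\exp\Big(\mu\int_0^ta\Big),$$
so that $\log\theta(T)\asymp A$. We abbreviate $L^2(0,T;H^j)$ to $L^2H^j$. Let $\mathcal UG$ be the solution of
$$\partial_tw=\nu\Delta w+aLw+G,\qquad w(0)=0.$$

**Lemma 4.2 (Linear Response).** *Let $A$ be large.*

1. *$\|\theta^{-1}\mathcal UG\|_{\mathcal W_0}\le CA\|\theta^{-1}G\|_{L^2H^{-1}}$.*
2. *For time-independent $p\in\mathcal L$,*
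$$\|\theta^{-1}\mathcal Up\|_{\mathcal W_0}\le CA^{-1/2}\|p\|,\qquad\|\Pi_{\mathcal L}(\mathcal Up)(T)\|\ge cA^{-1/2}\theta(T)\|p\|.$$
3. *For each $G\in L^2H^{-1}$ there is a unique time-independent $\Gamma G\in\mathcal L$ such that $\mathcal SG:=\mathcal U(G+\Gamma G)$ satisfies $\Pi^+(\mathcal SG)(T)=0$. Moreover,*
$$\|\Gamma G\|+\|\mathcal SG\|_{\mathcal W_0}\le CA\|G\|_{L^2H^{-1}}.$$
*The factor $A$ can be omitted if $G$ has only modes with $|l_1-l_2|\ge3$.*

These lemmas are proved in Appendices A.2 and A.3.

### 4.2 The Threshold Manifold

Write the forcing as $A\Omega+p+q$, with $p\in\mathcal L$ and $q\perp\mathcal L$. For each small $q$, one value $p=\Theta(q)$ cancels the instability, and $F$ is exponentially steep near that value.

Let $\Pi_{\le2}$ retain the modes with $|l_1-l_2|\le2$. Set
$$|q|_A=\|q\|_{-1}+A\|\Pi_{\le2}q\|_{-1},\qquad\eta=A^{-3/2}\theta(T)^{-1},$$
$$\mathcal O=\{q\perp\mathcal L:\ |q|_A<\delta/A,\ \|q\|<1\}.$$

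**Lemma 4.3 (Steepness).** *There is a constant $\delta>0$ such that the following holds for large $A$. There are a smooth map $\Theta:\mathcal O\to\mathcal L$ with $\|\Theta\|\le1/2$, and a function $\psi$ supported in the unit ball of $\mathcal L$ with $|\psi|\le C$ and $\int\psi=0$, such that*
$$\int_{\mathcal L}F(A\Omega+p_0+\eta y+q)\,\psi(y)\,dy\ge cA^{-2}$$
*whenever $q\in\mathcal O$, $p_0\in\mathcal L$ and $\|p_0-\Theta(q)\|\le\eta$.*

**Lemma 4.4 (Curvature).** *Let $R\ge2$, and let $k,l$ satisfy $R\le|k|,|l|\le4R$, $|k_1-k_2|\ne1$ and $|l_1-l_2|\ne1$. Suppose that $|k+l|=1$ or $|k+l|\ge R^{1/4}$. Then, uniformly in $q\in\mathcal O$, the complex bilinear extension of $D^2\Theta$ satisfies*
$$D^2\Theta(q)(e_k,e_l)=-\frac{\mathbf 1_{|k+l|=1}}{\nu^2|k|^2|l|^2}\,B(e_k,e_l)+O\big(A^CR^{-25/4}\big).$$

The proofs are in Appendices A.4 and A.5. The leading term has a simple meaning. Two neighboring high modes generate a steady low-mode stress, and $\Theta$ must cancel it.

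### 4.3 Nearly Orthogonal Test Functions

We treat shifts and flips together. Increasing $m$ only strengthens Theorem 3.1, so assume $m\ge2s$. Put $\beta=R^{-m-1}$ in the *shift case* and $\beta=R^{-s}$ in the *flip case*. Define $R$ and $n$ by
$$\beta R^{-s-6}=\eta,\qquad n=\lfloor R^{1/20}\rfloor.\tag{4.3}$$
Then $\log R\asymp\log n\asymp A$.

Choose $k^1,\dots,k^n\in(2\mathbb Z)^2$ in the box $[2R,3R]\times[R/2,R]$ so that:

- their lengths differ pairwise by at least $2R^{1/4}$;
- no other lattice point of length $|k^j|$ lies within distance $2R^{1/4}$ of $k^j$.

A greedy choice succeeds. For each $d\ne0$, the equation $|k+d|=|k|$ defines a line, so the second condition excludes $O(R^{3/2})$ points. Each chosen point excludes $O(R^{5/4})$ more. The box contains at least $cR^2$ candidates.

For $\varepsilon\in\{\pm1\}^n$, define $f^\varepsilon$ as follows.

- In the shift case, $h_j=2\beta\cos(k^j\cdot x)$, $g_\varepsilon=\sum_j\varepsilon_jh_j$ and $f^\varepsilon=f+g_\varepsilon$. Note that $\|g_\varepsilon\|_m\le C\sqrt n/R\le1$.
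- In the flip case, $h_j$ is the part of $f$ on the circle $|k|=|k^j|$, and $f^\varepsilon=f+\sum_j(\varepsilon_j-1)h_j$.

**Proposition 4.5 (Localized Lower Bound).** *Let $A$ be large and $\dim P\le e^{\sqrt n}$. In both cases, for uniformly distributed $\varepsilon$,*
$$\mathbb E_\varepsilon\inf_{\varphi\in P}\Big(\int_{\|f\|\le3A}|F(f^\varepsilon)-\varphi(f)|^2\,d\rho(f)\Big)^{1/2}\ge e^{-CA^2}.$$

*Proof.* Let $h_j'$ be the part of $f$ on the modes $\pm(k^j+d)$, $d\in\{(1,0),(0,1)\}$, and let $h'=\sum_jh_j'$. These modes have odd squared length, so they lie on none of the chosen circles. Write
$$f^\varepsilon=A\Omega+p+q_\varepsilon,\qquad p=\Pi_{\mathcal L}f,\qquad q_\varepsilon=q_0+h'+\sum_j\varepsilon_jh_j.$$
Under $\rho$, the variables $p,q_0,h_j,h_j'$ are independent.

*Step 1: a good event.* Let $\|\cdot\|_{\ell^1}$ be the sum of the moduli of the Fourier coefficients. Let $\mathcal G$ be the event
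$$q_0\in\tfrac12\mathcal O,\qquad\|h_j\|_{\ell^1}\le n\beta,\qquad\|h_j'\|_{\ell^1}\le nR^{-s}\qquad(1\le j\le n).$$
By the divisor bound, each chosen circle has at most $\sqrt n$ lattice points. Each condition on $h_j$ or $h_j'$ therefore fails with probability at most $e^{-cn}$.

The function $q_0$ is obtained from $f-A\Omega$ by deleting modes. Fix $\vartheta\in(1/s,1)$. Consider the $O(A^{2\vartheta})$ modes with $|l|\le A^\vartheta$, or with $|l_1-l_2|\le2$ and $|l|\le A^{2\vartheta}$. All these coefficients of $f-A\Omega$ have modulus at most $A^{-4}$ with probability at least
$$e^{-CA^2}(cA^{-8})^{CA^{2\vartheta}}\ge e^{-C'A^2}.$$
They then contribute $o(1/A)$ to both $|q_0|_A$ and $\|q_0\|$. The remaining part $q'$ of $q_0$ is independent of them and satisfies
$$\mathbb E\|q'\|^2=o(1),\qquad\mathbb E|q'|_A^2\le C\big(A^{-2s\vartheta}+A^{2-2\vartheta(2s+1)}\big)=o(A^{-2}).$$
Markov's inequality gives
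$$\rho(\mathcal G)\ge e^{-CA^2}.\tag{4.4}$$

*Step 2: the threshold is almost additive.* Work on $\mathcal G$. The norms of all the $h_j$ and $h_j'$ sum to at most $2n^2R^{-s}\le e^{-cA}$. Hence every argument of $\Theta$ below lies in $\mathcal O$.

Put $v_j=h'+\sum_{i<j}\varepsilon_ih_i$. The mixed difference
$$\Theta(q_0+v_j+\varepsilon_jh_j)-\Theta(q_0+v_j)-\Theta(q_0+\varepsilon_jh_j)+\Theta(q_0)$$
is an average of values of $D^2\Theta(\varepsilon_jh_j,v_j)$. A mode $k$ of $h_j$ and a mode $l$ of $v_j$ satisfy $|k+l|\ge R^{1/4}$ unless $(k,l)=\pm(-k^j,k^j+d)$. By Lemma 4.4, (4.1) and (4.3), the mixed difference equals
$$\varepsilon_j\eta Y_j+O(A^Cn^3R^{-1/4}\eta),$$
where $Y_j\in\mathcal L$ has the coefficients
$$\hat Y_j(d)=-\frac{\overline{\hat h_j(k^j)}\,\hat f(k^j+d)}{\eta}\cdot\frac{(k^j\times d)(2k^j\cdot d+1)}{\nu^2|k^j|^4|k^j+d|^4}.$$
Both components of $k^j$ are of order $R$, so the last fraction has modulus of order $R^{-6}$. Given $h_j$, the vector $Y_j$ is thus centered Gaussian, with
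$$\operatorname{Cov}(Y_j\mid h_j)\succeq c\,|\hat h_j(k^j)/\beta|^2\,I.\tag{4.5}$$
Define
$$\Theta_\varepsilon=\Theta(q_0+h')+\sum_j\big[\Theta(q_0+\varepsilon_jh_j)-\Theta(q_0)+\varepsilon_j\eta Y_j\big].$$
Summing the mixed differences and using $n^4\le R^{1/5}$ gives
$$\|\Theta_\varepsilon-\Theta(q_\varepsilon)\|\le A^CR^{-1/20}\eta\le\eta.\tag{4.6}$$

*Step 3: test functions.* Fix a real Schwartz function $\chi$ on $\mathcal L\cong\mathbb R^4$ whose Fourier transform equals $1$ on the unit ball. Put
$$\kappa=A^{-4},\qquad\psi_1=\psi-\psi*\big(\kappa^4\chi(\kappa\,\cdot)\big).$$
Then $\hat\psi_1(\xi)=0$ for $|\xi|\le\kappa$, and $\|\psi_1\|_{L^2}\le C$. Since $\int\psi=0$, we also have $\|\psi-\psi_1\|_{L^1}\le C\kappa$.

Let $\mathfrak H$ be the $L^2$ space obtained from $\rho$ by replacing the law of $p$ with Lebesgue measure. Let $\mathcal D=\mathcal G\cap\{\|p\|\le1\}$. This set lies in $\{\|f\|\le3A\}$, and on it the norms of $\mathfrak H$ and $L^2_\rho$ are equivalent uniformly in $A$. Define
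$$X_\varepsilon=\mathbf 1_{\mathcal D}\,F(f^\varepsilon),\qquad Z_\varepsilon=\mathbf 1_{\mathcal G}\,\eta^{-4}\psi_1\Big(\frac{p-\Theta_\varepsilon}\eta\Big).$$
We have $|X_\varepsilon|\le CA$, $\|X_\varepsilon\|_{\mathfrak H}\le CA$ and $\|Z_\varepsilon\|_{\mathfrak H}\le C\eta^{-2}$. Integrate first in $p$. Lemma 4.3 and (4.6) yield
$$\langle X_\varepsilon,Z_\varepsilon\rangle_{\mathfrak H}\ge(cA^{-2}-CA\kappa)\rho(\mathcal G)\ge e^{-CA^2}.\tag{4.7}$$

*Step 4: near orthogonality.* Put $b_j=[\Theta(q_0+h_j)-\Theta(q_0-h_j)]/(2\eta)$, which does not depend on $h'$. By Plancherel's theorem in $p$,
$$\langle Z_\varepsilon,Z_{\varepsilon'}\rangle_{\mathfrak H}=\frac1{(2\pi\eta)^4}\int|\hat\psi_1(\xi)|^2\,\mathbb E\Big[\mathbf 1_{\mathcal G}\prod_je^{-i(\varepsilon_j-\varepsilon_j')\xi\cdot(Y_j+b_j)}\Big]d\xi.$$
Given $q_0\in\frac12\mathcal O$, the expectation factors over $j$. Suppose that $\varepsilon_j\ne\varepsilon'_j$ and $|\xi|\ge\kappa$. Integrating in $h_j'$ and using (4.5), the $j$th factor has modulus at most
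$$\mathbb E\exp\big(-c\kappa^2|\hat h_j(k^j)/\beta|^2\big)+e^{-cn}\le1-c'\kappa^2.$$
The other factors have modulus at most $1$. Thus, for each $\varepsilon$,
$$\mathbb E_{\varepsilon'}|\langle Z_\varepsilon,Z_{\varepsilon'}\rangle_{\mathfrak H}|\le C\eta^{-4}e^{-c\kappa^2n}.$$
The norm of a Gram matrix is at most its largest absolute row sum. The same bound therefore holds for $\mathbb E_\varepsilon\langle Z_\varepsilon,\varphi\rangle_{\mathfrak H}^2$, for every unit vector $\varphi\in\mathfrak H$.

Let $\Pi$ be the orthogonal projection of $\mathfrak H$ onto $\mathbf 1_{\mathcal D}P$. Summing over an orthonormal basis of this space gives
$$\mathbb E_\varepsilon\|\Pi Z_\varepsilon\|_{\mathfrak H}^2\le C\eta^{-4}e^{\sqrt n-c\kappa^2n}\le e^{-\sqrt n}.$$
Finally, (4.7) implies
$$e^{-CA^2}\le C\eta^{-2}\,\mathbb E_\varepsilon\|X_\varepsilon-\Pi X_\varepsilon\|_{\mathfrak H}+CAe^{-\sqrt n/2}.$$
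Since $\eta^{-1}\le e^{CA}$ and $n\ge e^{cA}$, the proposition follows. ∎

*Proof of Theorems 3.1 and 3.2.* Take $A=C_1\log\log N$, with $C_1$ so large that $e^{\sqrt n}\ge N$. The shift case gives Theorem 3.1.

In the flip case, $f\mapsto f^\varepsilon$ is a product of flips and preserves $\rho$. If it preserves the law of $P$, then the functions $f\mapsto F(f^\varepsilon)$ and $F$ have the same expected distance to $P$. This proves the assertions about flips.

Now let $P$ be shift-invariant and $\varphi\in P$. Apply the shift case with the competitor $\varphi(\cdot+g_\varepsilon)$. By the Cameron–Martin formula, the law of $f+g_\varepsilon$ has density at most $\exp(C\|g_\varepsilon\|_{2s}\|f\|)$ with respect to $\rho$. This is at most $e^{CA}$ on $\{\|f\|\le3A+1\}$. Hence $e^{CA}\|F-\varphi\|_{L^2_\rho}\ge e^{-CA^2}$. ∎

## 5 Conclusion

For the Navier–Stokes operator with Gaussian forcing, optimal weighted least squares needs $\exp\exp((\log(1/\epsilon))^{1/2+o(1)})$ solves to reach accuracy $\epsilon$. With an unknown background forcing, no choice of features or sampling measure improves the exponent $1/2$ for a linear learner.

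The result is asymptotic, and the lower bound comes from rare large forcings. It does not predict errors at practical values of $N$. Unbounded tails are essential: with uniform coefficients of the same variances and $s>2$, the holomorphy proved in Appendix A.6 and the theory of [8] give algebraic rates.

The triple logarithm in Theorem 3.4 remains open. It would disappear if the factor $\log b$ could be removed from (A.9).

## Appendix A: Technical Results

### A.1 Preliminaries

The heat equation with zero initial value maps sources in $L^2H^{j-1}$ boundedly into $\mathcal W_j$. We have
$$-B(v,w)=\operatorname{div}(u_vw+u_wv)=\operatorname{curl}\operatorname{div}(u_v\otimes u_w+u_w\otimes u_v).$$
The embeddings $H^2\subset L^\infty$, $H^{1/2}\subset L^4$ and $L^{4/3}\subset H^{-1/2}$ therefore give
$$\|B(v,w)\|_{j-1}\le C\|v\|_1\|w\|_j\quad(j=0,-1),\qquad\|B(v,w)\|_{-3}\le C\|v\|_{-1}\|w\|_{-1/2}.\tag{A.1}$$
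In particular,
$$\|B(v,w)\|_{L^2H^{-1}}\le C\|v\|_{\mathcal W_0}\|w\|_{\mathcal W_0}.\tag{A.2}$$
Since $|u_{e_k}|=|k|^{-1}$, and $|k|\le2|l|\,|k+l|$ when $l$ and $k+l$ are nonzero,
$$\|B(v,e_k)\|_{-2}\le C|k|^{-1}\|v\|_{-1},\qquad\|B(v,e_k)\|_{-3}\le C|k|^{-2}\|v\|.\tag{A.3}$$
The solution of (2.1) satisfies
$$\|\omega\|_{\mathcal W_0}\le C\|f\|,\qquad\|\omega\|_{\mathcal W_1}\le C(1+\|f\|)^3.\tag{A.4}$$
The first bound is the enstrophy estimate. The second follows from the heat estimate and $\|u_\omega\cdot\nabla\omega\|\le C\|\omega\|\,\|\omega\|_1^{1/2}\|\omega\|_2^{1/2}$.

### A.2 Proof of Lemma 4.1

On the line $l=(j+1,j)$, write $\gamma_j$ for $\gamma_l$ and put $b_j=\gamma_j\hat w(l)$. By (4.2), the equation $\dot w=Lw$ becomes
$$\dot b=-i\gamma Jb,\qquad(Jb)_j=b_{j-1}+b_{j+1}.$$
Here $\gamma_{-1-j}=\gamma_j$ and $(\gamma_0,\gamma_1,\gamma_2)=(-1,\frac35,\frac{11}{13})$. Restrict to even sequences, meaning $b_{-1-j}=b_j$. Then $Q_0=\sum_{j\ge0}|b_j|^2/\gamma_j$ is conserved.

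Let $\mathcal V=\operatorname{Im}\big(\bar b_0(2b_2-5b_1)\big)$. Differentiation gives
$$\dot{\mathcal V}=3|b_0|^2+5|b_1|^2+\operatorname{Re}\Big(\tfrac{43}{13}\bar b_0b_1+\bar b_0b_2-\tfrac{22}{13}\bar b_0b_3-2\bar b_1b_2\Big).$$
Add $Q_0\ge-|b_0|^2+\frac53|b_1|^2+|b_2|^2+|b_3|^2$, and minimize successively in $b_3$, $b_2$ and $b_1$. This gives
$$\dot{\mathcal V}+Q_0\ge\Big(2-\tfrac{121}{169}-\tfrac14-\tfrac{2352}{2873}\Big)|b_0|^2\ge\tfrac15|b_0|^2.$$
Start from $(b_0,b_1,b_2,\dots)=(1,-i/2,0,\dots)$, where $Q_0<0<\mathcal V$. Then $|b_j|\le|b_0|$ at all times, so $\dot{\mathcal V}\ge\mathcal V/35$. The solution grows exponentially.

The bounded operator $\gamma J$ therefore has a spectral point $\zeta$ with $\operatorname{Im}\zeta>0$ on even sequences. It is a compact perturbation of the self-adjoint operator $J$, so $\zeta$ is an eigenvalue. An eigenvector satisfies $b=(J-\zeta)^{-1}(1-\gamma)Jb$. The resolvent is convolution with an exponentially decaying sequence, and $1-\gamma_j=O(j^{-2})$. By iteration, $b$ decays faster than every power.

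Put $\lambda=-i\zeta$. The even sequence $b$ and the odd sequence $(-1)^j\bar b_j$ give eigenfunctions of $L$ with eigenvalues $\lambda$ and $\bar\lambda$. The complex conjugates of these two functions lie on the line $l_1-l_2=-1$. The four functions are orthogonal. Let $E^+$ consist of the real functions in their span. Since $L$ anticommutes with $w\mapsto w(-\,\cdot)$, we take $E^-$ to be the image of $E^+$ under this map.

The group $e^{tL}$ preserves $Q$, so $Q$ vanishes on $E^+$ and on $E^-$. On $\mathcal H\ominus\mathcal L$ we have $Q\ge\frac35\|\cdot\|^2$. Thus $\Pi_{\mathcal L}$ is injective on any subspace where $Q\le0$, and such a subspace has dimension at most four. It follows that $\Pi_{\mathcal L}:E^+\to\mathcal L$ is bijective. It also follows that no nonzero vector of $E^-$ is $Q$-orthogonal to $E^+$.

Hence $Q$ is nondegenerate on $E^+\oplus E^-$, and its $Q$-orthogonal complement $E^0$ is an invariant complement. The projections $\Pi^\pm$ are given by pairing with smooth functions, which completes part 1.

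For $v\in E^0$, choose $v^+\in E^+$ with $\Pi_{\mathcal L}v^+=\Pi_{\mathcal L}v$. Then
$$Q(v)=Q(v-v^+)\ge\tfrac35\|v-v^+\|^2\ge c\|v\|^2,$$
because $v=\Pi^0(v-v^+)$. Finally, $Q\ge0$ on $E^-\oplus E^0$, while $Q$ is negative definite on $\mathcal L$. So $\Pi^+$ is injective on $\mathcal L$. ∎

### A.3 Proof of Lemma 4.2

Let $w=\mathcal UG$. The equation decouples over lattice lines. Since $a(t)\asymp At$,
$$\theta(t')/\theta(t)\le e^{-cA(t-t')^2}\qquad(0\le t'\le t\le T).\tag{A.5}$$

*Modes outside $\mathcal H$.* Here $\gamma_l\ge1/2$, except that $\gamma_l=0$ for the four modes with $|l|^2=2$. The energy identity for $Q$ bounds all the other modes in $\mathcal W_0$ by $C\|G\|_{L^2H^{-1}}$.

Each exceptional mode solves a scalar equation driven by $G$ and by $a$ times its two neighbors. This costs at most a factor $CA$. The exceptional modes all have $|l_1-l_2|\le2$. The function $\theta^{-1}w$ solves the same equation with source $\theta^{-1}G$ and extra damping $-\mu a$, so the weighted bounds also hold. It remains to treat sources in $\mathcal H$.

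*Energy inequalities on $\mathcal H$.* Use the equivalent norm
$$\|w\|_*^2=\|\Pi^+w\|^2+\|\Pi^-w\|^2+Q(\Pi^0w).$$
Its square differs from $Q$ by a form that is bounded on every $H^{-j}$. Hence
$$\langle\Delta w,w\rangle_*\le-\|w\|_1^2+C\|w\|^2,\qquad|\langle G,w\rangle_*|\le C\|G\|_{-1}\|w\|_1.$$
With $w^+=\Pi^+w$ and $v=w-w^+$, Lemma 4.1 gives
$$\tfrac12\tfrac d{dt}\|w\|_*^2+\nu\|w\|_1^2\le(\mu a+C)\|w\|_*^2+\langle G,w\rangle_*,\tag{A.6}$$
$$\tfrac12\tfrac d{dt}\|v\|_*^2+\nu\|v\|_1^2\le C\|w\|\|v\|+\langle G,v\rangle_*.\tag{A.7}$$
By Grönwall's inequality, (A.6) proves part 1 on $\mathcal H$ without the factor $A$.

Let $U(t,t')$ be the propagator of $aL+\nu\Pi^+\Delta$ on $E^+$. On that space, $e^{rL}$ is $e^{\mu r}$ times an isometry. Therefore, for all $t,t'\in[0,T]$,
$$\Big\|U(t,t')-\exp\Big(L\int_{t'}^ta\Big)\Big\|\le C|t-t'|\,\frac{\theta(t)}{\theta(t')}.$$
Duhamel's formula reads
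$$U(t,T)w^+(T)=w^+(t)+\int_t^TU(t,t')\,\Pi^+(\nu\Delta v+G)(t')\,dt'.\tag{A.8}$$

*Part 2.* Let $G=p$ with $\|p\|=1$. By (A.6), $\frac d{dt}\|w\|_*\le(\mu a+C)\|w\|_*+C$. Then (A.5) gives $\|w(t)\|\le CA^{-1/2}\theta(t)$. Integrating (A.6) with weight $\theta^{-2}$ gives the upper bound in part 2.

By (A.7), $\frac d{dt}\|v\|_*\le C\|w\|+C$, so $\|v(t)\|\le C(A^{-1}\theta(t)+t)$. Since $\int_0^Tt\,\theta^{-1}dt\le C/A$, formula (A.8) at $t=0$ yields
$$U(0,T)w^+(T)=\int_0^T\exp\Big(-L\int_0^ta\Big)dt\ \Pi^+p+O(A^{-1}).$$
By dominated convergence, as $A\to\infty$,
$$\sqrt A\int_0^T\exp\Big(-\lambda\int_0^ta\Big)dt\longrightarrow\int_0^\infty e^{-\lambda t^2/2}dt=\sqrt{\frac\pi{2\lambda}}\ne0.$$
The same holds for $\bar\lambda$. Lemma 4.1(3) now gives $\|w^+(T)\|\ge cA^{-1/2}\theta(T)$. Since $\|v(T)\|\le CA^{-1}\theta(T)$, a second use of Lemma 4.1(3) gives the lower bound in part 2.

*Part 3.* We have just shown that $p\mapsto\Pi^+(\mathcal Up)(T)$ is a bijection from $\mathcal L$ to $E^+$, with inverse of norm at most $CA^{1/2}/\theta(T)$. Hence $\Gamma G$ exists, is unique, and satisfies $\|\Gamma G\|\le CA^{1/2}\|G\|_{L^2H^{-1}}$.

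Apply (A.8) and (A.7) to $w=\mathcal SG$, whose source is $G'=G+\Gamma G$. Using $w^+(T)=0$ and (A.5),
$$\sup_t\|w^+\|\le CA^{-1/2}\|v\|_{\mathcal W_0}+C\|G'\|_{L^2H^{-1}},\qquad\|v\|_{\mathcal W_0}\le C\sup_t\|w^+\|+C\|G'\|_{L^2H^{-1}}.$$
For large $A$, these imply $\|w\|_{\mathcal W_0}\le CA^{1/2}\|G\|_{L^2H^{-1}}$. ∎

### A.4 Proof of Lemma 4.3

In this proof, constants are independent of $\delta$, and $A\ge1/\delta$. For $q\in\mathcal O$, Lemma 4.2(3) gives $\|\mathcal Sq\|_{\mathcal W_0}\le C|q|_A\le C\delta/A$. By (A.2), the bilinear map $\mathcal SB$ has norm at most $CA$ on $\mathcal W_0$. For small $\delta$, the contraction principle therefore gives a solution of
$$w_q=\mathcal S\big(q+\tfrac12B(w_q,w_q)\big),\qquad\|w_q\|_{\mathcal W_0}\le C\delta/A,$$
which depends smoothly on $q$. Define
$$\Theta(q)=\Gamma\big(q+\tfrac12B(w_q,w_q)\big).$$
Then $\|\Theta(q)\|\le C\delta\le1/2$, and $a\Omega+w_q$ solves (2.1) with forcing $A\Omega+\Theta(q)+q$.

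Add $\eta y$ to this forcing, where $y\in\mathcal L$ and $\|y\|\le2$. The change $z$ in the solution is characterized by
$$z=\mathcal U\big(\eta y+B(w_q,z)+\tfrac12B(z,z)\big).$$
Use the norm $[z]=\theta(T)\|\theta^{-1}z\|_{\mathcal W_0}$, which dominates $\|z\|_{\mathcal W_0}$. Lemma 4.2 and (A.2) give
$$[\mathcal U(\eta y)]\le CA^{-2},\qquad[\mathcal UB(w,z)]\le CA\|w\|_{\mathcal W_0}[z].$$
A second contraction argument gives $[z]\le CA^{-2}$ and $[z-\mathcal U(\eta y)]\le C\delta A^{-2}$.

By Lemma 4.2(2), all singular values of $y\mapsto\Pi_{\mathcal L}\mathcal U(\eta y)(T)$ are of order $A^{-2}$. Thus there is $y_*\in\mathcal L$, independent of $q$ and with $\|y_*\|\asymp1$, such that
$$F(A\Omega+\Theta(q)+\eta y+q)=F(A\Omega+\Theta(q)+q)+A^{-2}\big(\langle y_*,y\rangle+O(\delta)\big).$$
Take $\psi(y)=\langle y_*,y\rangle\mathbf 1_{\|y\|\le1}$. Replacing $\Theta(q)$ by $p_0$ shifts $y$ by a vector of norm at most $1$, which adds a constant to the affine term. Constants integrate to zero against $\psi$. The integral in the lemma is therefore at least $(c-C\delta)A^{-2}$. Choose $\delta$ small. ∎

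### A.5 Proof of Lemma 4.4

Let $\omega=a\Omega+w_q$. By (A.4), $\|\omega\|_{\mathcal W_1}\le CA^3$. For $G\in L^2H^{-1}$, consider the following problem for $z\in\mathcal W_0$ and time-independent $p\in\mathcal L$:
$$\partial_tz=\nu\Delta z+B(\omega,z)+G+p,\qquad z(0)=0,\qquad\Pi^+z(T)=0.$$
It is equivalent to $z=\mathcal S(G+B(w_q,z))$ and $p=\Gamma(G+B(w_q,z))$. A Neumann series gives a unique solution $(\mathcal S_qG,\Gamma_qG)$, of norm at most $CA\|G\|_{L^2H^{-1}}$. By uniqueness, $\Gamma_qp=-p$ for time-independent $p\in\mathcal L$. Differentiating the equations for $w_q$ and $\Theta(q)$ twice gives
$$D^2\Theta(q)(h,h')=\Gamma_qB(\mathcal S_qh,\mathcal S_qh').$$

*Weaker norms.* We claim that
$$\|\mathcal S_qG\|_{\mathcal W_{-j}}+\|\Gamma_qG\|\le A^C\|G\|_{L^2H^{-j-1}}\qquad(j=0,1,2).$$
The case $j=0$ was just proved. For $j=1,2$, let $z_0$ solve the heat equation with source $G$ and zero initial value. Put $z_1=z_0-(t/T)\Pi^+z_0(T)$. Then $\Pi^+z_1(T)=0$ and $(\partial_t-\nu\Delta)z_1=G-G_1$, where
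$$\|z_1\|_{\mathcal W_{-j}}+\|G_1\|_{L^2H^0}\le C\|G\|_{L^2H^{-j-1}}.$$
With $G'=G_1+B(\omega,z_1)$, we have $\mathcal S_qG=z_1+\mathcal S_qG'$ and $\Gamma_qG=\Gamma_qG'$. By (A.1), $\|G'\|_{L^2H^{-j}}\le A^C\|G\|_{L^2H^{-j-1}}$. The claim follows by induction.

*High modes.* Put $\tilde e_k=(1-e^{-\nu|k|^2t})e_k/(\nu|k|^2)$. Since $\Pi^+e_k=0$,
$$\mathcal S_qe_k=\tilde e_k+r_k,\qquad r_k=\mathcal S_qB(\omega,\tilde e_k).$$
The claim, (A.3) and interpolation give
$$\|r_k\|_{\mathcal W_{-1}}\le A^CR^{-3},\qquad\|r_k\|_{L^2H^{-1}}\le A^CR^{-4},\qquad\|r_k\|_{L^2H^{-1/2}}\le A^CR^{-7/2}.$$
By (A.3) and (A.1),
$$\|B(\tilde e_k,r_l)\|_{L^2H^{-3}}\le A^CR^{-7},\qquad\|B(r_k,r_l)\|_{L^2H^{-3}}\le A^CR^{-13/2}.$$
Formula (4.1) gives $\|B(e_k,e_l)\|_{-3}\le CR^{-2}|k+l|^{-1}$. The exponentials in $\tilde e_k$ and $\tilde e_l$ have $L^2(0,T)$ norm $O(R^{-1})$. Applying the claim with $j=2$, we obtain
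$$D^2\Theta(q)(e_k,e_l)=\frac{\Gamma_qB(e_k,e_l)}{\nu^2|k|^2|l|^2}+O(A^CR^{-13/2}).$$
If $|k+l|=1$, then $\Gamma_qB(e_k,e_l)=-B(e_k,e_l)$. If $|k+l|\ge R^{1/4}$, the first term is $O(A^CR^{-25/4})$. ∎

### A.6 Proof of Theorem 3.3

*Radius of holomorphy.* Let $f\in L^\infty$ have mean zero, and put $b=3+\|f\|_{L^\infty}$. The maximum principle gives $\|\omega\|_{L^\infty}\le Tb$. The Calderón–Zygmund inequality then gives $\|\nabla u_\omega\|_{L^r}\le Crb$ for $r\ge2$. Take $r=2\log b$. By the Hölder and Ladyzhenskaya inequalities,
$$|\langle B(\omega,z),z\rangle_{-1}|\le\int|\nabla u_\omega||u_z|^2\le Crb\,\|z\|_{-1}^{2-2/r}\|z\|^{2/r}\le\tfrac\nu2\|z\|^2+C(b\log b)\|z\|_{-1}^2.$$
For the last step, distinguish the cases $\|z\|\le C_1b\|z\|_{-1}$ and $\|z\|>C_1b\|z\|_{-1}$, with $C_1$ large.

Let $z$ solve $\partial_tz=\nu\Delta z+B(\omega,z)+G$ with $z(0)=0$. Grönwall's inequality bounds $z$ in $\mathcal W_{-1}$. The heat estimate, (A.1) and (A.4) upgrade this to
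$$\|z\|_{\mathcal W_0}\le e^{Cb\log b}\|G\|_{L^2H^{-1}}.\tag{A.9}$$
By (A.2), we can solve with $G=h+\frac12B(z,z)$ by contraction, for all complex $h$ with $\|h\|\le e^{-Cb\log b}$. Thus $K(f+h)-K(f)$ extends holomorphically to this ball, with norm at most $1$. Cauchy's estimate bounds the multilinear operator norms:
$$\|D^jK(f)\|\le\big(je^{Cb\log b}\big)^j\qquad(j\ge1).$$

*Moments.* Since $s>1$, a sample from $\rho$ is almost surely continuous. By Fernique's theorem, $\mathbb E\exp(c\|f\|_{L^\infty}^2)<\infty$ for some $c>0$. Also $\|g\|_{L^\infty}\le C$ on $\mathcal B_2$, and $Cjb\log b\le cb^2+C'j^2\log^2(j+1)$. Hence
$$\sup_{g\in\mathcal B_2}\mathbb E\|D^jK(f+g)\|^2\le\exp\big(Cj^2\log^2(j+1)\big).\tag{A.10}$$

*Hermite coefficients.* Let $c_{\boldsymbol\alpha}\in\mathcal Y$ be the Hermite coefficients of $K_g$. Let $\sigma_i^2\asymp i^{-s}$ be the variance of $\langle f,\xi_i\rangle$, and let $\partial_i$ denote differentiation along $\sigma_i\xi_i$. Gaussian integration by parts gives
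$$\sum_{|\boldsymbol\alpha|\ge j}\frac{|\boldsymbol\alpha|!}{(|\boldsymbol\alpha|-j)!}\|c_{\boldsymbol\alpha}\|^2=\sum_{i_1,\dots,i_j}\mathbb E\|\partial_{i_1}\cdots\partial_{i_j}K_g\|^2\le\Big(\sum_i\sigma_i^2\Big)^j\,\mathbb E\|D^jK_g\|^2.$$
For $1\le j\le D/2$, it follows that
$$\sum_{|\boldsymbol\alpha|>D}\|c_{\boldsymbol\alpha}\|^2\le(D/2)^{-j}\exp\big(Cj^2\log^2(j+1)\big).$$
Take $j=\lfloor c_1\log D/(\log\log D)^2\rfloor$ with $c_1$ small. The right side is then at most $\exp(-c(\log D/\log\log D)^2)$.

The indices that involve a coordinate $i>e^D$ contribute at most
$$\sum_{i>e^D}\mathbb E\|\partial_iK_g\|^2\le C\sum_{i>e^D}\sigma_i^2\le Ce^{-(s-1)D},$$
which is smaller for large $D$. ∎

### A.7 Proof of Proposition 3.5

By (A.10) with $j=1$, we have $\|K_g-K_{g'}\|_{L^2_\rho}\le C\|g-g'\|$ on $\mathcal B_2\supset\mathcal B_m$. The ball $\mathcal B_2$ has an $\epsilon$-net in $H^0$ with at most $e^{C/\epsilon}$ elements. Take $\epsilon=N^{-1/5}$, and minimize the empirical squared loss over the operators $K_{g'}$ with $g'$ in this net.

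By (A.4), every loss is at most $C(1+\|f\|^2)$, so the losses are uniformly subexponential. Bernstein's inequality bounds the expected maximal difference between empirical and true risk by $C(\epsilon N)^{-1/2}$. The mean squared error is therefore at most $C\epsilon^2+C(\epsilon N)^{-1/2}\le CN^{-2/5}$. ∎
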